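# Time-scale separation in the particle consensus method for nonconvex-nonconcave min-max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based min-max method of Borghi, Huang and Qiu couples a minimizing and a maximizing population, each of $N$ particles. We ask how small the ratio $\epsilon$ of their step sizes may be. The only equilibria of the maximizing population are fully collapsed, and a collapsed population cannot respond to its opponent. We prove that the discrete algorithm with isotropic noise nevertheless finds the global min-max solution for all $\exp(-N^c)\le\epsilon\le1$, when the inner weight parameter lies between a multiple of $\log N$ and a small power of $N$. Under the usual contraction condition it can fail once $\epsilon\le\exp(-N^2)$. In this regime, polylogarithmically many particles in $1/\epsilon$ are therefore necessary and sufficient. The long survival is due to the multiplicative noise. Without it, collapse takes only polynomially many steps in the weight parameter.

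## 1. Introduction

### 1.1. Motivation

In a sequential zero-sum game, one agent commits to a decision $x$ and a second agent, having seen it, replies with $y$. This leads to the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathcal E(x,y),\tag{1.1}$$
where $\mathcal E$ need not be convex in $x$ or concave in $y$. We write $\overline{\mathcal E}(x)=\max_y\mathcal E(x,y)$.

**Definition 1.1.** A pair $(x^*,y^*)$ is a global min-max solution of (1.1) if $x^*$ minimizes $\overline{\mathcal E}$ and $y^*$ maximizes $\mathcal E(x^*,\cdot)$.

Gradient methods enforce the order of play by making the maximizer faster. Let $\epsilon$ be the step size of the minimizer divided by that of the maximizer. As $\epsilon\to0$, the stable points of gradient descent-ascent become the local min-max points, up to degenerate cases [12, 6].

Borghi, Huang and Qiu [3] proposed a derivative-free method for (1.1) based on $N$ pairs of particles $(X^i,Y^i)$. Each $Y^i$ moves towards an average of the $Y$-population, weighted in favour of good replies to $X^i$. Their last experiment varies $\epsilon$, and finds the best accuracy for $\epsilon$ between $0.1$ and $1$. Their theory treats $\epsilon=1$. This raises the question that we study:

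*How much faster than the minimizing population may the maximizing population be?*

There is a reason to expect trouble. If the $X$-particles are held fixed, the $Y$-particles can be at rest only when they all coincide. A fast maximizer has a long time to reach such a state, and it then gives the same reply to every $x$. This can be fatal, whichever point it collapses to.

**Example 1.1.** On $[-1,1]^2$ let
$$\mathcal E(x,y)=(x+\tfrac12)^2-e^{10x}(y-x)^2 .$$
The best response to $x$ is $y=x$, and $x^*=y^*=-\frac12$. Now fix any $y$. Then $\mathcal E(x,y)\ge-4$ for $x\le0$, while $\mathcal E(x,y)\le\frac94-\frac{e^5}{16}<-7$ for at least one $x\in\{\frac12,1\}$. Against any constant reply, the minimizer therefore prefers some $x>0$.

### 1.2. Literature review

Consensus-based optimization (CBO) was introduced in [14, 5]. A version for saddle points appears in [10], and particle-dependent consensus points were used for multi-objective problems in [2].

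The convergence theorem of [3] concerns the mean-field limit with anisotropic noise, and requires a best-response map with a small Lipschitz constant. Huang and Warnett [11] proved well-posedness and a mean-field estimate on finite time intervals. Following Fornasier, Klock and Riedl [7], the proof in [3] bounds the mass near a best response from below by a multiple of $e^{-\vartheta t}$. If the maximizer runs for time $T/\epsilon$, such a bound amounts to less than one particle unless $\epsilon\gtrsim1/\log N$. Uniform-in-time propagation of chaos was proved in [1] for dynamics of the type in [10].

The closest work on time scales is that of Herty, Huang, Kalise and Kouhkouh [8]; see also [9] for a mean-field model. In [8] every slow particle has its own fast population. An averaging principle as $\epsilon\to0$ is proved after adding non-vanishing noise and shrinking the inner consensus point towards the origin, which makes the fast process ergodic. The method of [3] has one shared population and neither modification. We know of no earlier result on its behaviour for small $\epsilon$.

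### 1.3. Contribution

We analyse the projected Euler–Maruyama algorithm of [3] directly, with isotropic noise. The objective is Lipschitz, and its best-response map is single-valued and non-constant. Let $\beta$ be the inner weight parameter. For large weight parameters and $\beta^C\le N\le e^{c\beta}$, the following hold with high probability.

| Inner noise | Ratio of step sizes | Outcome |
|---|---|---|
| positive | $\exp(-N^c)\le\epsilon\le1$ | the solution is found (Theorem 3.6) |
| positive, mean-square contractive | $\epsilon\le\exp(-N^2)$ | collapse (Theorem 4.1(a)) |
| zero | $\epsilon\le\beta^{-C}$ | collapse (Theorem 4.1(b)) |

After collapse, the algorithm gives a wrong answer in Example 1.1. Thus, with contractive noise, the critical ratio satisfies $\log\log(1/\epsilon)\asymp\log N$. If $\beta$ is a large multiple of $\log N$, removing the inner noise brings failure already at $\epsilon=(\log N)^{-C}$.

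The positive result uses the absence of equilibria to its advantage. We show that in a population that has not collapsed, some particle is always at distance at least $\beta^{-C}$ from its consensus point. Its noise is therefore active, and it reaches any prescribed ball with probability at least $\beta^{-C}$. One such visit restores a best response that was being lost. Between visits the population either barely moves, or moves enough to produce many visits at once.

The exponents $c$ and $C$ are not sharp. We do not treat anisotropic noise in dimension two or more, or populations that are small compared with $\beta$, such as those in the experiments of [3].

Section 2 describes the algorithm. Section 3 proves convergence and Section 4 proves collapse. A density estimate for the slow population is proved in the Appendix.

## 2. The particle dynamics

Let $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$ be compact convex sets with non-empty interior, and let $\Pi_{\mathcal X},\Pi_{\mathcal Y}$ be the Euclidean projections onto them. Given the particles $(X^i_k,Y^i_k)_{i\le N}$ at step $k$, the inner consensus point for $x\in\mathcal X$ is
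$$v_k(x)=\sum_jw^j_k(x)Y^j_k,\qquad w_k^j(x)=\frac{e^{\beta\mathcal E(x,Y^j_k)}}{\sum_le^{\beta\mathcal E(x,Y^l_k)}}.$$
The outer consensus point is
$$m_k=\frac{\sum_iX^i_k\,e^{-\alpha\mathcal E(X^i_k,v_k(X^i_k))}}{\sum_ie^{-\alpha\mathcal E(X^i_k,v_k(X^i_k))}}.$$
These are denoted $Y_\beta$ and $X_{\alpha,\beta}$ in [3]. Put $Z^i_k=Y^i_k-v_k(X^i_k)$ and $h=\epsilon\Delta t$, where $\epsilon\in(0,1]$. The algorithm is
$$
\begin{aligned}
X^i_{k+1}&=\Pi_{\mathcal X}\big(X^i_k-\lambda h\,(X^i_k-m_k)+\sigma_1\sqrt h\,|X^i_k-m_k|\,\xi^i_k\big),\\
Y^i_{k+1}&=\Pi_{\mathcal Y}\big(Y^i_k-\lambda\Delta t\,Z^i_k+\sigma_2\sqrt{\Delta t}\,|Z^i_k|\,\zeta^i_k\big).
\end{aligned}\tag{2.1}
$$
Here $\lambda,\Delta t,\sigma_1>0$, $\sigma_2\ge0$ and $\lambda\Delta t\le1$. The $\xi^i_k,\zeta^i_k$ are standard Gaussian vectors, independent of each other and of the initial data. In dimension one, isotropic and anisotropic noise give the same process in law.

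We run the minimizer up to a fixed time $T$, that is, for $K=\lfloor T/h\rfloor$ steps. We write
$$D_k=\max_{i,j}|Y^i_k-Y^j_k|,\qquad z_k=\max_i|Z^i_k|.$$
If $z_k=0$, each extreme point of the convex hull of the $Y$-particles is an average of all of them with positive weights. Hence $D_k=0$, as claimed in the introduction.

Let $\mathcal G_k$ be generated by the history up to step $k$ together with $(\xi^i_k)_i$. Given $\mathcal G_k$, the $X^i_{k+1}$ are known and the $Y^i_{k+1}$ are independent.

Balls $B(x,r)$ are closed and Euclidean. We fix $R\ge1$ bounding the diameters of $\mathcal X$ and $\mathcal Y$, and $\varrho\le1$ such that $B(x_c,\varrho)\subset\mathcal X$ and $B(y_c,\varrho)\subset\mathcal Y$ for some $x_c,y_c$. Constants $c,C$ may change from line to line, but never depend on $\alpha,\beta,N,\epsilon$.

We often use Chernoff's bound [4]: among $n$ independent trials with success probabilities at least $p$, at least $pn/2$ succeed, except with probability at most $e^{-pn/8}$.

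## 3. Global convergence with a fast maximizer

**Assumption 1.** The following hold throughout.

1. $\mathcal E$ is $L$-Lipschitz in each variable, with $L\ge1$.
2. For each $x$, the function $\mathcal E(x,\cdot)$ has a unique maximizer $\bar y(x)$. The map $\bar y$ is not constant.
3. $\overline{\mathcal E}$ has a unique minimizer $x^*$. We set $y^*=\bar y(x^*)$.
4. The initial pairs are i.i.d. The law of $X_0^1$ dominates a positive multiple of Lebesgue measure on $\mathcal X$, and the law of $Y^1_0$ has support $\mathcal Y$.

*Remark 3.1.* By compactness $\bar y$ is continuous. No further regularity of $\bar y$ is needed. If $\bar y$ were constant, (1.1) would split into two ordinary optimization problems.

Parts (b) and (c) of the first lemma are versions of the quantitative Laplace principle of [7, 3].

**Lemma 3.1.**

(a) *The map $v_k$ is $\Lambda$-Lipschitz, where $\Lambda=RL\beta$.*

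(b) *For each $r>0$ there are $r'\in(0,r]$ and $c_0\in(0,1]$ such that the following holds for large $\beta$, uniformly in $x$. If at least $e^{-c_0\beta}N$ of the $Y^j_k$ lie in $B(\bar y(x),r')$, then $|v_k(x)-\bar y(x)|\le r$.*

(c) *Let $\eta>0$ and let $r$ be sufficiently small in terms of $\eta$. If $\sup|v_k-\bar y|\le r$ and at least $\theta N$ of the $X^i_k$ lie in $B(x^*,r)$, then $|m_k-x^*|\le\eta/2$ for all $\alpha\ge\alpha_0(\eta,\theta)$.*

*Proof.* (a) Interpolate linearly between the exponents $\mathcal E(x,\cdot)$ and $\mathcal E(x',\cdot)$. The derivative of the weighted mean is $\beta$ times the weighted covariance of $y$ and $\mathcal E(x',y)-\mathcal E(x,y)$. Its norm is at most $\beta RL|x-x'|$.

(b) By compactness there is $q>0$ with $\mathcal E(x,y)\le\overline{\mathcal E}(x)-q$ whenever $|y-\bar y(x)|\ge r/2$. Take $r'\le q/(2L)$ and $c_0\le q/4$. The total weight outside $B(\bar y(x),r/2)$ is at most $e^{c_0\beta-\beta q/2}$. Hence $|v_k(x)-\bar y(x)|\le r/2+Re^{-\beta q/4}$.

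(c) Choose $q>0$ with $\overline{\mathcal E}\ge\overline{\mathcal E}(x^*)+q$ outside $B(x^*,\eta/4)$, and let $r\le q/(4L)$. Then $\mathcal E(x,v_k(x))-\overline{\mathcal E}(x^*)$ is at least $3q/4$ outside this ball and at most $q/4$ on $B(x^*,r)$. Hence $|m_k-x^*|\le\eta/4+Re^{-\alpha q/2}/\theta$. ∎

Next we record what one $Y$-particle can do in one step. Set $b_*=\varrho/10$.

**Lemma 3.2.** *Let $\sigma_2>0$. There is $c_*\in(0,1)$ such that, for all $r\in(0,1]$ and $y\in\mathcal Y$, each of the following has conditional probability at least $c_*r^{d_2}$ given $\mathcal G_k$:*

(i) $|Y^i_{k+1}-v_k(X^i_k)|\le r$;

(ii) $|Y^i_{k+1}-y|\le r$, *provided that* $|Y^i_k-y|\le r$;

(iii) $|Y^i_{k+1}-y|\le r$, *provided that* $|Z^i_k|\ge b_*$.

*Moreover:*

(iv) *if $0<b\le b_*$ and $|Z^i_k|\ge b$, then $|Y^i_{k+1}-y|\ge5b$ with conditional probability at least $c_*$.*

*Proof.* Write $Y=Y^i_k$ and $Z=Z^i_k$. If $Z=0$, then (i) and (ii) hold surely. Otherwise $Y^i_{k+1}=\Pi_{\mathcal Y}(Y+|Z|U)$, where $U$ is Gaussian with covariance $\sigma_2^2\Delta t\,I$ and a mean of norm $\lambda\Delta t$. The density of $U$ is bounded below on each bounded set, and $\Pi_{\mathcal Y}$ does not increase distances to points of $\mathcal Y$.

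Events (i), (ii) and (iii) occur when $U$ lies within $r/R$ of $-Z/|Z|$, $(y-Y)/R$ and $(y-Y)/|Z|$, respectively. For (ii), note that $Y+|Z|U$ is then a convex combination of $Y$ and a point of $B(y,r)$.

For (iv), put $s=\min\{1,|Z|/b_*\}$. The ball $B'=B(Y+s(y_c-Y),s\varrho)$ lies in $\mathcal Y$ and has radius at least $10b$. So at least half of its volume lies outside $B(y,5b)$. Finally, $(B'-Y)/|Z|$ is a ball of radius at least $\varrho/R$ inside $B(0,R/b_*)$. ∎

Call $N$ points of $\mathcal X$ *$(\delta,\theta)$-dense* if every ball of radius $\delta$ centred in $\mathcal X$ contains at least $\theta N$ of them. Let $\Omega(\delta,\theta)$ be the event that $(X^i_k)_i$ is $(\delta,\theta)$-dense for all $k\le K$. We need this at scales that are polynomially small in $\beta$. The proof is in the Appendix.

**Proposition 3.3.** *There are $\kappa\ge1$ and $\delta_0>0$, depending on $T$, with the following properties.*

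(a) *If $\delta\le\delta_0$, $\epsilon\le\delta^\kappa$ and $N\ge\delta^{-\kappa}$, then $\mathbb P(\Omega(\delta,\delta^\kappa))\ge1-e^{-\sqrt N}$.*

(b) *For each $\delta>0$ there are $\theta>0$ and $N_0$ such that $\mathbb P(\Omega(\delta,\theta))\ge1-e^{-\sqrt N}$ for all $N\ge N_0$ and $\epsilon\in(0,1]$.*

From now on $\beta$ is large, and
$$\delta_1=\frac1{\Lambda\beta},\qquad b_\beta=\frac{e^{-8L}\delta_1^\kappa}{2R\beta^2},\qquad\delta_2=\frac{b_\beta}\Lambda .$$
All three are at least $\beta^{-C}$, and $b_\beta<\min\{b_*,1/\beta\}$.

Positivity of the weights alone shows that averaging shrinks the diameter by a relative amount $e^{-C\beta}$. The next estimate improves this to a polynomial amount. It underlies both convergence and collapse.

**Proposition 3.4.** *Let $x^1,\dots,x^N$ be $(\delta_1,\delta_1^\kappa)$-dense. Suppose that $|Y^j_k-H(x^j)|\le1/\beta$ for all $j$, where $H:\mathcal X\to\mathbb R^{d_2}$ is $\Lambda$-Lipschitz. If $D_k\ge10/\beta$, then*
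$$\operatorname{diam}v_k(\mathcal X)\le D_k-2b_\beta .$$

*Proof.* Drop the index $k$, and put $u=1/\beta$ and $W(x)=\sum_jw^j(x)|Y^j-v(x)|^2$. We claim that
$$W(x)\ge e^{-8L}\delta_1^\kappa u^2=2Rb_\beta\qquad\text{for all }x\in\mathcal X.\tag{3.1}$$
We may assume $W(x)<u^2$. Then some particle is within $u$ of $v(x)$. Another is at distance at least $5u$ from $v(x)$, since $D\ge10u$. As $H(\mathcal X)$ is connected, there is $x'$ with $|H(x')-v(x)|=4u$.

At least $\delta_1^\kappa N$ indices satisfy $|x^j-x'|\le\delta_1$. For these, $|Y^j-H(x')|\le2u$, so
$$2u\le|Y^j-v(x)|\le6u .\tag{3.2}$$
By Chebyshev's inequality, $B(v(x),2u)$ carries weight at least $3/4$. It thus contains a particle of weight at least $3/(4N)$. Each particle in (3.2) is within $8u$ of that one, and so has weight at least $3e^{-8L}/(4N)$. Summing their contributions to $W(x)$ proves (3.1).

For any $x,\tilde x\in\mathcal X$,
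$$|v(x)-v(\tilde x)|^2+W(x)+W(\tilde x)=\sum_{j,l}w^j(x)w^l(\tilde x)|Y^j-Y^l|^2\le D^2 .$$
Hence $|v(x)-v(\tilde x)|^2\le D^2-4Rb_\beta\le(D-2b_\beta)^2$. ∎

Call step $k$ *regular* if

- $D_k\ge10/\beta$,
- $(X^i_k)_i$ is $(\delta_1,\delta_1^\kappa)$-dense, and
- for every $i$ there is $j\ne i$ with $|X^i_{k+1}-X^j_{k+1}|\le\delta_2$.

This event belongs to $\mathcal G_k$. As long as the steps are regular, the population keeps exploring all of $\mathcal Y$.

**Proposition 3.5.** *Let $\sigma_2>0$, $y\in\mathcal Y$, $r\in(0,1]$, $k\ge0$ and $J\ge1$. The probability that steps $k,\dots,k+J-1$ are regular and $B(y,r)$ contains no $Y$-particle at any of the steps $k+1,\dots,k+J$ is at most $\exp(1-r^{d_2}\beta^{-C}J)$.*

*Proof.* First, every regular step $t$ satisfies
$$z_t\ge b_\beta.\tag{3.3}$$
This is clear if $z_t>1/\beta$. Otherwise Proposition 3.4 applies with $H=v_t$ and $x^j=X^j_t$, and gives
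$$D_t\le\operatorname{diam}v_t(\mathcal X)+2z_t\le D_t-2b_\beta+2z_t.$$

Next, suppose that $t$ is regular and $z_t\ge b$, where $b_\beta\le b\le b_*$. We claim that
$$\mathbb P(z_{t+1}\ge2b\mid\mathcal G_t)\ge c_*.\tag{3.4}$$
A moving particle may drag its own consensus point with it, so we compare two particles. Choose $i$ with $|Z^i_t|\ge b$, and $j\ne i$ with $|X^i_{t+1}-X^j_{t+1}|\le\delta_2$. Condition also on $Y^j_{t+1}$. By Lemma 3.2(iv), $|Y^i_{t+1}-Y^j_{t+1}|\ge5b$ with probability at least $c_*$. For every outcome, the two new consensus points differ by at most $\Lambda\delta_2\le b$. On this event, therefore, $|Z^i_{t+1}|+|Z^j_{t+1}|\ge4b$, which proves (3.4).

Let $\ell'=\lceil\log_2(b_*/b_\beta)\rceil\le C\log\beta$, and consider a block of $\ell'+1$ steps. Use (3.3) at its start, then (3.4) $\ell'$ times, and then Lemma 3.2(iii). Conditionally on the past, with probability at least $c_*^{\ell'+1}r^{d_2}\ge\beta^{-C}r^{d_2}$, the block contains an irregular step or ends with a particle in $B(y,r)$. Apply this to $\lfloor J/(\ell'+1)\rfloor$ consecutive blocks. ∎

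We can now state the main result.

**Theorem 3.6.** *Let $\sigma_2>0$. For all $T,\eta>0$ there are $c,C_0>0$ with the following property. Suppose that $\alpha,\beta\ge C_0$, that $N\ge\beta^{C_0}$, and that either*

(a) $N\le e^{c\beta}$ *and* $\epsilon\ge\exp(-N^c)$, *or*

(b) $\epsilon\ge\max\{N^{-c},e^{-c\beta}\}$.

*Then, with probability at least $1-\exp(-N^c)$,*
$$|m_k-x^*|+\sup_{x\in\mathcal X}|v_k(x)-\bar y(x)|\le\eta\qquad\text{for all }k\le K.\tag{3.5}$$

*Remark 3.2.* By (a), for small $\epsilon$ it suffices to take $N$ of order $(\log\frac1\epsilon)^{1/c}$ and $\beta$ of order $\log\log\frac1\epsilon$. Case (b) allows $N\to\infty$ at fixed $\beta$. Neither case requires the drift to dominate the noise.

*Proof of Theorem 3.6.* **Step 1: parameters.** Assume $\eta\le1$. Choose $r_2\le\min\{\eta/2,\frac14\operatorname{diam}\bar y(\mathcal X)\}$ small enough for Lemma 3.1(c). Apply Lemma 3.1(b) with $r=r_2$, and call the resulting radius $3r_1$. Apply it again with $r=r_1/3$, and call the resulting radius $2r_0$. Let $c_0$ be the smaller of the two constants obtained.

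Choose $\delta\le r_2$ such that $|x-x'|\le\delta$ implies $|\bar y(x)-\bar y(x')|\le r_0$. Let $\mathcal N\subset\mathcal X$ be a finite $\delta$-net, and take $\theta$ from Proposition 3.3(b). Set
$$p=c_*r_0^{d_2},\qquad c_1=\min\Big\{\frac1{16d_1},\frac1{2+2\log_2(2/p)}\Big\},\qquad c=\frac{c_0c_1}{16},$$
$$M=\min\{N,e^{c_0\beta}\},\quad a=M^{-c_1},\quad\ell=\lceil\log_2(b_*/a)\rceil,\quad J=\lfloor a^{-1/4}\rfloor,\quad n_0=N/\sqrt M .$$
The constant $C_0$ is chosen last. Increasing it makes $M$ as large as we wish, and makes $\beta$ smaller than any prescribed positive power of $N$. In particular, we may assume $a<\min\{b_*,p\theta/4\}$. Since $\ell+1\le\log_2(1/a)$, the choice of $c_1$ gives
$$(p/2)^{\ell+1}aN\ge n_0\ge\max\{\sqrt N,N/M\}.\tag{3.6}$$

If $\epsilon\ge M^{-c_1/8}$, which is always so in case (b), then $K\le J$. Hence
$$K>J\quad\text{implies}\quad M=N\ \text{ and }\ \epsilon<N^{-c_1/8}.\tag{3.7}$$

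Say that $x\in\mathcal N$ is *visited* at step $k$ if at least $N/M$ of the $Y^i_k$ lie in $B(\bar y(x),r_0)$. Say that it is *covered* if at least $N/M$ of them lie in the larger ball $B(\bar y(x),2r_1)$. When $M=N$, one particle is enough in both definitions.

**Step 2: a good event.** We require the following for all $k<K$, $x\in\mathcal N$ and $n\ge n_0$.

- **(G0)** $\Omega(\delta,\theta)$ holds, and every point of $\mathcal N$ is visited at step $0$.
- **(G1)** If $n$ indices satisfy $|X^i_k-x|\le\delta$, at least $pn/2$ of them satisfy $|Y^i_{k+1}-v_k(X^i_k)|\le r_1/3$.
- **(G2)** If $n$ particles lie in $B(\bar y(x),2r_1)$ at step $k$, at least $pn/2$ do so at step $k+1$.
- **(G3)** If $n$ indices satisfy $|Z^i_k|\ge b_*$, at least $pn/2$ particles lie in $B(\bar y(x),r_0)$ at step $k+1$.
- **(G4)** For $b\in\{a,2a,\dots,2^{\ell-1}a\}$, if $n$ indices satisfy $|Z^i_k|\ge b$, at least $pn/2$ satisfy $|Z^i_{k+1}|\ge2b$.
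- **(G5)** $N^{-1}\sum_i|\zeta^i_k|^2\le2d_2$.

If $K>J$, we also require:

- **(G6)** $\Omega(\delta_1,\delta_1^\kappa)$ and $\Omega(\delta_2,\delta_2^\kappa)$ hold. Whenever steps $k,\dots,k+J-1$ are regular, $x$ is visited at one of the steps $k+1,\dots,k+J$.

We claim that for fixed $k,x,b$, each requirement fails with probability at most $\exp(-N^{c_1/8})$.

For (G0), use Proposition 3.3(b), the full support of $Y^1_0$ and Chernoff's bound. For (G1)–(G3), use Lemma 3.2(i)–(iii) and Chernoff's bound given $\mathcal G_k$, noting that $n\ge\sqrt N$. Requirement (G5) fails with probability at most $e^{-N/8}$. For (G6), use (3.7) and Propositions 3.3(a) and 3.5. Here $J=\lfloor N^{c_1/4}\rfloor$, and we may also assume $\delta_2^\kappa N\ge2$.

In (G4), the map $v_{k+1}$ depends on all the new noise. We handle this by a union bound over its possible values. Partition $\mathcal X$ into $C(\Lambda/a)^{d_1}$ cells of diameter at most $a/(2\Lambda)$. Let $\mathcal F$ consist of the maps that are constant on cells and take values in a fixed $a/2$-net of $\mathcal Y$ with at most $Ca^{-d_2}$ points. Then
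$$\log|\mathcal F|\le C(\Lambda/a)^{d_1}\log(1/a)\le N^{1/4},$$
and $v_{k+1}$ is always within $a$ of some $f\in\mathcal F$.

For a fixed $f$, Lemma 3.2(iv) shows that at least $pn/2$ of the $n$ indices satisfy $|Y^i_{k+1}-f(X^i_{k+1})|\ge5b$, except with probability $e^{-p\sqrt N/8}$. Since $5b-a\ge2b$, (G4) fails with probability at most $\exp(N^{1/4}-p\sqrt N/8)$. This proves the claim.

There are at most $C(K+1)(\ell+1)$ requirements, and $K\le C\exp(N^c)$. Since $c\le c_1/16$, they all hold with probability at least $1-\exp(-N^c)$. The rest of the proof takes place on this event and is deterministic.

**Step 3: covering gives accuracy.** Suppose that all points of $\mathcal N$ are covered at step $k\le K$. For each $x'\in\mathcal X$, the ball $B(\bar y(x'),3r_1)$ then contains at least $N/M\ge e^{-c_0\beta}N$ particles. Hence $\sup|v_k-\bar y|\le r_2$, and Lemma 3.1(c) gives (3.5) at step $k$. Moreover,
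$$D_k\ge\operatorname{diam}v_k(\mathcal X)\ge\tfrac12\operatorname{diam}\bar y(\mathcal X)\ge10/\beta.\tag{3.8}$$

**Step 4: a visit gives covering for $J$ steps.** Let $t\le K$, and let $k\le t$ be the last step at which $x$ is visited. We show that $x$ is covered at step $t$ if $t\le k+J$. We may assume $t>k$.

For $|x'-x|\le\delta$, the ball $B(\bar y(x'),2r_0)$ contains at least $N/M$ particles at step $k$. So $|v_k(x')-\bar y(x)|\le r_1/3+r_0\le2r_1/3$. By (G0) and (G1), at least $p\theta N/2$ particles lie in $B(\bar y(x),r_1)$ at step $k+1$.

Call a step $j$ *agitated* if at least $aN$ indices satisfy $|Z^i_j|\ge a$. At any other step $N^{-1}\sum_i|Z^i_j|^2\le2aR^2$. By (G5) and the Cauchy–Schwarz inequality, such a step satisfies
$$\frac1N\sum_i|Y^i_{j+1}-Y^i_j|\le C\sqrt a .$$
Let $k'$ be the first agitated step in $\{k+1,\dots,t\}$, or $k'=t$ if there is none. Between steps $k+1$ and $k'$, the number of particles that travel farther than $r_1$ is at most $CJ\sqrt a\,N/r_1\le p\theta N/4$. Hence at least $p\theta N/4\ge aN$ particles lie in $B(\bar y(x),2r_1)$ at step $k'$.

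Suppose that $t\ge k'+\ell+1$. Then $k'$ is agitated. By (3.6), we may apply (G4) $\ell$ times and then (G3). This shows that $x$ is visited at step $k'+\ell+1$, contrary to the choice of $k$.

So $t-k'\le\ell$. By (G2) and (3.6), at least $(p/2)^\ell aN\ge N/M$ particles lie in $B(\bar y(x),2r_1)$ at step $t$, as required.

**Step 5: conclusion.** Suppose that some $x\in\mathcal N$ is not covered at a step $t\le K$, and take the first such $t$. Let $k<t$ be the last visit of $x$, which exists by (G0). Step 4 gives $t>k+J$. In particular $K>J$, so (G6) is in force.

By (3.8) and the density events in (G6), all steps before $t$ are regular. Thus (G6) gives a visit of $x$ in $\{k+1,\dots,k+J\}$, a contradiction. Every point of $\mathcal N$ is therefore covered at every step, and Step 3 completes the proof. ∎

When the drift dominates the noise, the particles follow their consensus points.

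**Corollary 3.7.** *Suppose that $\sigma_2>0$ and $\gamma:=2\lambda-\lambda^2\Delta t-\max\{d_1\sigma_1^2,d_2\sigma_2^2\}>0$. For each $\eta'>0$ one can choose $T,c,C_0$ such that, under the hypotheses of Theorem 3.6,*
$$\mathbb E|X^i_K-x^*|^2+\mathbb E|Y^i_K-y^*|^2\le\eta'.$$

*Proof.* Drop the projections in (2.1), expand the squares and use Young's inequality. With $C$ independent of $T$ and $\eta$, this gives
$$
\begin{aligned}
\mathbb E|X^i_{k+1}-x^*|^2&\le(1-\tfrac{\gamma h}2)\,\mathbb E|X^i_k-x^*|^2+Ch\,\mathbb E|m_k-x^*|^2,\\
\mathbb E|Y^i_{k+1}-y^*|^2&\le(1-\tfrac{\gamma\Delta t}2)\,\mathbb E|Y^i_k-y^*|^2+C\Delta t\,\mathbb E|v_k(X^i_k)-y^*|^2.
\end{aligned}
$$
Increase $C_0$ so that $\exp(-N^c)\le\eta^2$. The first line and (3.5) give $\mathbb E|X^i_k-x^*|^2\le R^2e^{-\gamma kh/2}+C\eta^2$.

By (3.5) and continuity of $\bar y$, the quantity $\max_{K/2\le k\le K}\mathbb E|v_k(X^i_k)-y^*|^2$ is then as small as we wish for large $T$ and small $\eta$. Iterate the second line over these steps, of which there are at least $T/(2\Delta t)-2$. ∎

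## 4. Collapse of the maximizing population

We now show that $\epsilon$ cannot be arbitrarily small, and that the inner noise is responsible for the range in Theorem 3.6.

**Theorem 4.1.** *Fix $T>0$. In each of the following cases there is $C_0$ such that, for all $\alpha>0$, $\beta\ge C_0$ and $N\ge\beta^{C_0}$,*
$$\mathbb P\big(D_k\le10/\beta\ \text{ for all }k\ge K/2\big)\ge1-1/\beta.\tag{4.1}$$

(a) $\sigma_2>0$, $\ (1-\lambda\Delta t)^2+d_2\sigma_2^2\Delta t<1$, *and* $\epsilon\le\exp(-\beta^{C_0}N\log^2N)$.

(b) $\sigma_2=0$, $\ N\le e^\beta$, *and* $\epsilon\le\beta^{-C_0}$.

*Remark 4.1.* For large $N\ge\beta^{2C_0}$, the condition on $\epsilon$ in (a) follows from $\epsilon\le\exp(-N^2)$. For $\beta=N^{o(1)}$ it reads $\epsilon\le\exp(-N^{1+o(1)})$. On the event in (4.1),
$$\sup|v_k-\bar y|\ge\tfrac12\operatorname{diam}\bar y(\mathcal X)-5/\beta\qquad(k\ge K/2).$$
So (3.5) fails, for small $\eta$ and large $\beta$, for every objective satisfying Assumption 1.

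*Proof of Theorem 4.1.* Put $g=1-\lambda\Delta t\in[0,1)$. In both cases, $\Omega_1=\Omega(\delta_1,\delta_1^\kappa)$ has probability at least $1-e^{-\sqrt N}$ by Proposition 3.3(a).

**Case (a).** Call step $k$ *calm* if $|Y^i_{k+1}-v_k(X^i_k)|\le N^{-2}$ for all $i$. By Lemma 3.2(i), this has conditional probability at least $\exp(-CN\log N)$. A calm step satisfies
$$D_{k+1}\le\operatorname{diam}v_k(\mathcal X)+2N^{-2}.\tag{4.2}$$

Consider a run of calm steps before step $K$, on $\Omega_1$. At each step $k$ of the run after the first, Proposition 3.4 can be applied with $H=v_{k-1}$ and $x^j=X^j_{k-1}$. Thus $D_{k+1}\le D_k-b_\beta$ as long as $D_k\ge10/\beta$.

Once $D_k<10/\beta$, all weights are at least $e^{-10L}/N$. Then $\operatorname{diam}v_k(\mathcal X)\le(1-e^{-10L})D_k$, and by (4.2) the diameter stays below $10/\beta$ for the rest of the run. It follows that a run of $k_1=\lceil\beta^C\log N\rceil$ calm steps ends with
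$$D_k\le4e^{10L}N^{-2}.\tag{4.3}$$

A block of $k_1$ steps is entirely calm with conditional probability at least $\pi=\exp(-\beta^CN\log^2N)$. For large $C_0$ we have $\pi\lfloor K/(2k_1)\rfloor\ge N$. So the first step $\tau$ at which (4.3) holds satisfies
$$\mathbb P(\tau>K/2)\le e^{-N}+e^{-\sqrt N}.$$

It remains to show that the population stays collapsed. We use a variance argument in the spirit of [5]. Let $\mu_k=N^{-1}\sum_iY^i_k$ and $S_k=N^{-1}\sum_i|Y^i_k-\mu_k|^2$, so that $S_k\le D_k^2\le4NS_k$.

If $D_k\le1/N$, then $|Nw^j_k(x)-1|\le\iota:=2L\beta/N$, and hence $|v_k(x)-\mu_k|\le\iota\sqrt{S_k}$. Since $S_{k+1}\le N^{-1}\sum_i|Y^i_{k+1}-\mu_k|^2$, we obtain
$$\mathbb E[S_{k+1}\mid\mathcal G_k]\le\big((g+\iota)^2+d_2\sigma_2^2\Delta t(1+\iota)^2\big)S_k\le S_k .$$
So $S_k$, started at $\tau$ and stopped when $D_k>1/N$, is a non-negative supermartingale. It starts below $CN^{-4}$, and exceeds $1/(4N^3)$ if it is stopped. By the maximal inequality, it is ever stopped with probability at most $C/N$. This proves (4.1).

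**Case (b).** Now $Y^i_{k+1}=gY^i_k+(1-g)v_k(X^i_k)$, so
$$D_{k+1}\le gD_k+(1-g)\operatorname{diam}v_k(\mathcal X)\le D_k.\tag{4.4}$$
Put $j_0=\lceil\beta\rceil$ and $k_2=j_0+\lceil R/((1-g)b_\beta)\rceil\le\beta^C$. For large $C_0$ we have $k_2\le K/2$. Since $N\le e^\beta$, all $|\xi^i_k|$ with $k\le k_2$ are at most $\beta$, except with probability $CNk_2e^{-\beta^2/4}\le e^{-\beta}$. We work on this event and on $\Omega_1$.

For $j_0\le k\le k_2$, define the $\Lambda$-Lipschitz map
$$H_k=g^{j_0}y_c+\sum_{j=1}^{j_0}(1-g)g^{j-1}v_{k-j}.$$
Iterating the update $j_0$ times gives
$$|Y^i_k-H_k(X^i_k)|\le g^{j_0}R+\Lambda j_0R(\lambda h+\sigma_1\sqrt h\,\beta)\le1/\beta .$$
By Proposition 3.4 and (4.4), each such step reduces $D_k$ by at least $2(1-g)b_\beta$ as long as $D_k\ge10/\beta$. Hence $D_{k_2}\le10/\beta$, and (4.4) preserves this bound. ∎

**Corollary 4.2.** *In Example 1.1, under the hypotheses of Theorem 4.1 and for large $\alpha$ and $\beta$, with probability at least $1-2/\beta$,*
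$$|m_k-x^*|\ge\tfrac14\qquad\text{for all }K/2\le k\le K .$$

*Proof.* On the event in (4.1), $|v_k(x)-Y^1_k|\le10/\beta$ for all $x$. By Example 1.1, $\mathcal E(x,v_k(x))\ge-5$ for $x\le0$. Also $\mathcal E(x,v_k(x))\le-6$ within a fixed distance $\delta$ of one of the points $\frac12$ and $1$.

On the event $\Omega(\delta,\theta)$ of Proposition 3.3(b), the particles with $X^i_k\le0$ therefore have total weight at most $e^{-\alpha}/\theta$. So $m_k\ge-e^{-\alpha}/\theta\ge-\frac14$, while $x^*=-\frac12$. ∎

## Appendix

*Proof of Proposition 3.3.* We use only that $m_k\in\mathcal X$ is determined by the history up to step $k$. In place of the fixed mollifier of [7, 3], we use a shrinking barrier of Krylov–Safonov type [13]. Its radius is driven by $m_k$, and stops shrinking when the noise degenerates on its support. In part (a), constants do not depend on $\delta$, which is small.

**The barrier.** Fix $x_0\in\mathcal X$. Put $V=R/\varrho$, $e_0=(x_c-x_0)/\varrho$ and $\nu=\varrho^2/(4R^2T)$. For $0<A\le\varrho^2$, and $q>0$ to be chosen, let
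$$\psi(A,x)=A^{-q}\phi(z),\qquad z=\frac{x-x_0}{\sqrt A}-e_0,\qquad\phi(z)=(1-|z|^2)_+^4 .$$
The support of $\psi(A,\cdot)$ lies in $B(x_0,2V\sqrt A)$ and, by convexity, in $\mathcal X$. In particular $\psi(A,\Pi_{\mathcal X}x)=\psi(A,x)$ for all $x\in\mathbb R^{d_1}$. Define
$$F(A,m)=\nu\big(|m-x_0|^2-16V^2A\big)_+,$$
$$\mathcal L_m\psi=-F\,\partial_A\psi-\lambda(x-m)\cdot\nabla_x\psi+\tfrac12\sigma_1^2|x-m|^2\Delta_x\psi .$$
We claim that, for suitable $q$ and $C_2$,
$$\mathcal L_m\psi\ge-C_2\psi\qquad\text{for all }m\in\mathcal X.\tag{A.1}$$

It suffices to work on the support. Put $s=|x-m|/\sqrt A$ and $t=1-|z|^2$. If $F>0$, then $|x-m|\ge|m-x_0|/2$. In all cases $|x-m|^2\le2|m-x_0|^2+8V^2A$. These two facts give
$$\nu(s^2/2-20V^2)\le F/A\le4\nu s^2 .$$
Direct differentiation gives
$$-\partial_A\psi=A^{-q-1}\big(q\phi+\tfrac12(z+e_0)\cdot\nabla\phi\big),\qquad|\nabla\phi|\le8t^3,\qquad\Delta\phi=48t^2-(48+8d_1)t^3.$$
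With $C_1=32\nu V+(24+4d_1)\sigma_1^2$, it follows that
$$A^q\mathcal L_m\psi\ge q\nu(s^2/2-20V^2)t^4-C_1s^2t^3-8\lambda st^3+24\sigma_1^2s^2t^2 .$$
Since $8\lambda st^3\le12\sigma_1^2s^2t^2+\frac{4\lambda^2}{3\sigma_1^2}t^4$, we obtain
$$A^q\mathcal L_m\psi\ge s^2t^2\big(\tfrac12q\nu t^2-C_1t+12\sigma_1^2\big)-C_2t^4,\qquad C_2=20q\nu V^2+\frac{4\lambda^2}{3\sigma_1^2}.$$
The bracket is non-negative for $q=C_1^2/(24\nu\sigma_1^2)$. This proves (A.1).

**The barrier along the particles.** Let $A_*=(\delta/8V)^2$. For a deterministic $A_0\in[A_*,\varrho^2]$, define
$$A_{k+1}=A_k-hF(A_k,m_k),$$
and let $\tau$ be the first $k$ with $A_k<A_*$. For large $\kappa$, the hypothesis $\epsilon\le\delta^\kappa$ ensures that $A_k\ge A_*/2$ for $k\le\tau$, and that $C_2h\le\frac12$. For $k\le\tau$ put
$$U_k=\frac1N\sum_i\psi(A_k,X^i_k).$$

On $\{A_*/2\le A\le\varrho^2\}$, the derivatives of $\psi$ up to order three are bounded by $\delta^{-C}$. Taylor's formula and (A.1) give, for $k<\tau$,
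$$U_{k+1}\ge(1-C_2h)U_k-\delta^{-C}h^{3/2}+I_k,$$
where $I_k$ is $U_{k+1}$ minus its conditional mean given the history up to step $k$. Hence, for $k\le\min\{K,\tau\}$,
$$(1-C_2h)^{-k}U_k\ge U_0-C\delta^{-C}\sqrt h+\sum_{j<k}(1-C_2h)^{-j-1}I_j .\tag{A.2}$$
All the factors $(1-C_2h)^{-j}$ here are at most $e^{2C_2T}$.

By Assumption 1 and Chernoff's bound, $U_0\ge c_2\delta^{d_1}$ for some $c_2>0$, except with probability $\exp(-c\delta^{d_1}N)$. For large $\kappa$, the error $C\delta^{-C}\sqrt h$ is at most $c_2\delta^{d_1}/4$.

Given the history, $I_k$ is a centred function of $(\xi^i_k)_i$ with Lipschitz constant $l=\delta^{-C}\sqrt{h/N}$. Gaussian concentration [4] bounds the conditional mean of $e^{uI_k}$ by $e^{u^2l^2/2}$ for all real $u$. Apply the maximal inequality to the resulting exponential supermartingale, using $Kl^2\le T\delta^{-2C}/N$. It shows that the sum in (A.2) stays above $-c_2\delta^{d_1}/4$, except with probability $\exp(-\delta^CN)$.

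Thus, except with probability $2\exp(-\delta^CN)$,
$$U_k\ge c\delta^{d_1}\qquad\text{for all }k\le\min\{K,\tau\}.\tag{A.3}$$

**Proof of (a).** Require (A.3) for all $x_0$ in a $\delta/2$-net of $\mathcal X$, and for all $A_0$ in a grid of $[A_*,\varrho^2]$ that contains the endpoints and has mesh at most $A_*e^{-16V^2\nu T}$. This needs at most $C\delta^{-d_1-2}$ pairs $(x_0,A_0)$. If $N\ge\delta^{-\kappa}$ and $\kappa$ is large, the total probability of failure is at most $e^{-\sqrt N}$.

Fix an outcome outside the failure event, a net point $x_0$ and a step $k\le K$. The map $A_0\mapsto A_k$ is increasing, with Lipschitz constant at most $e^{16V^2\nu T}$. Its value is at most $A_*$ at $A_0=A_*$, and at least $3\varrho^2/4$ at $A_0=\varrho^2$. So some grid point gives $A_k\in[A_*,2A_*]$.

For this grid point $k<\tau$, since $A_j$ is non-increasing in $j$. The function $\psi(A_k,\cdot)$ is at most $A_*^{-q}$ and is supported in $B(x_0,\delta/2)$. By (A.3), this ball contains at least $c\delta^{d_1+2q}N\ge\delta^\kappa N$ particles. Every ball of radius $\delta$ centred in $\mathcal X$ contains one of these balls, which proves (a).

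**Proof of (b).** We may assume $\delta\le\delta_0$ and, by (a), $\epsilon>\delta^\kappa$. Then $h\in[\delta^\kappa\Delta t,\Delta t]$, and $K\le K_\delta$ for a constant $K_\delta$. At each step, a given particle moves by at most $\delta/(4K_\delta)$ with conditional probability at least some $p_\delta>0$, independently of the other particles.

For each $x_0$ in a $\delta/2$-net, a positive fraction of the particles starts in $B(x_0,\delta/4)$ with exponentially high probability. Applying Chernoff's bound at most $K_\delta$ times, a fraction $\theta>0$ stays in $B(x_0,\delta/2)$ up to step $K$. The total probability of failure is at most $C_\delta e^{-c_\delta N}$, which proves (b). ∎
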